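# The Communication Cost of Per-Round Feasibility in Multi-Agent Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent Bayesian optimization with coupled constraints, price-based algorithms satisfy the constraints on average, but may violate them in a constant fraction of the rounds. We ask how many bits the agents must exchange to be nearly optimal and nearly feasible round by round. Consider a fixed number of agents with twice differentiable functions, $m$ black-box constraints, $l$ known affine constraints, and maximum information gain $\tilde O(t^\beta)$. We show that accuracy $\varepsilon$ takes polynomially many bits in $1/\varepsilon$, and that the optimal worst-case exponent is
$$\theta=\min\{m+l/2,\;2\beta\}.$$
An affine constraint therefore costs half as much as a black-box constraint, until it becomes cheaper to transmit the whole surrogate model. Feasibility on average needs only $O(\log^3(1/\varepsilon))$ bits. Unless $m=l=1$ and $\beta>3/4$, the optimal exponent is attained together with $\tilde O(T^{(1+\beta)/2})$ regret and strong violation. In the remaining case it is attained over a longer horizon, using a new coreset theorem for moving Pareto fronts.

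## 1. Introduction

Bayesian optimization (BO) minimizes an expensive black-box function with the help of a Gaussian process surrogate. Its sample cost is governed by the maximum information gain $\gamma_T$ [2]. Black-box constraints can be treated by optimism [3] or by primal-dual updates [4].

When several agents share resources, their constraints are coupled and their data are local [5]. Xu, Jiang, Svetozarevic and Jones [1] proposed the algorithm DMABO for this setting. A coordinator posts prices for the black-box and affine constraints, and each agent responds using its own surrogate. The regret is sublinear, and the constraints hold on average over time.

The decisions of DMABO may nevertheless oscillate. An example in [1] shows that the *strong violation*, which gives no credit for slack in other rounds, can grow linearly. That paper bounds the strong violation only without affine constraints, and only under one of two conditions on the unknown functions. Pooling all data and running the method of [3] removes these conditions, but limited bandwidth was a reason for using prices in the first place. This raises the question studied here: *how much must the agents tell each other to stop oscillating, and what does each type of constraint contribute?*

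Existing communication bounds for kernel bandits concern problems without coupled constraints [6, 7]. For a common objective, order-optimal regret is obtained in [7] with $\tilde O(\gamma_{NT})$ real numbers per agent. For convex problems, short messages are known to suffice [8, 9]. In economics, Calsamiglia [10] showed that nonconvex allocation can require infinite-dimensional messages. Nisan and Segal [11] proved quantitative lower bounds for general monotone valuations, and theirs is the closest precedent for our lower bound. These works do not cover a bounded ball of a reproducing kernel Hilbert space (RKHS), or the interaction of the two types of constraints.

Our contributions are as follows.

- We give an algorithm that reaches accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-\theta})$ bits, for all $\varepsilon$ down to the statistical limit. It applies unless $m=l=1$ and $\beta>3/4$. It meets the affine constraints exactly in every round, and needs neither Slater's condition nor the two conditions of [1].
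- For $m=l=1$, direct discretization takes $\varepsilon^{-2}$ bits. We reduce this to $O(\varepsilon^{-3/2-\eta})$ for every $\eta>0$.
- We prove that $\theta$ cannot be lowered for any $(m,l,\beta)$, even by interactive randomized protocols. For $l=0$ this holds for every Matérn kernel with $\nu>2$. The averaged metrics of [1] need exponentially fewer bits.

Several ingredients are borrowed. The sampling scheme adapts batched elimination [16, 17], and our tables are approximate Pareto sets [12]. The $\sqrt\varepsilon$ grid is familiar from the approximation of convex functions [13]. The compression step is a regularized version of $f$-greedy interpolation [14]; see also [15] for the entropy of RKHS balls. The main new arguments are the coreset theorem (Lem. 4.3) and the smooth hard instances (Thm. 4.5).

## 2. Problem Formulation

Following [1], agent $i\in[N]$ controls $x_i\in\mathcal X^i$ and has unknown functions $f_i:\mathcal X^i\to\mathbb R$ and $g_i:\mathcal X^i\to\mathbb R^m$. The agents wish to solve
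$$
\min_{x}\ f(x):=\sum_{i} f_i(x_i)\quad\text{subject to}\quad g(x):=\sum_i g_i(x_i)\le0,\qquad Ax:=\sum_iA_ix_i=b. \tag{2.1}
$$
The matrices $A_i\in\mathbb R^{l\times n_i}$ and the vector $b$ are known, and $m+l\ge1$.

**Assumption 1 (Domain and Feasibility).** Each $\mathcal X^i$ equals $[0,1]^{n_i}$, the entries of $A$ are rational, and (2.1) is feasible.

**Assumption 2 (Regularity).** Each component of $F_i:=(f_i,g_i)$ lies in the unit ball of the RKHS of a known kernel with $k(x,x)\le1$. These unit balls are bounded in $C^2(\mathcal X^i)$.

Assumption 2 covers the squared exponential kernel and the Matérn kernels with $\nu>2$.

**Assumption 3 (Observation Model).** In round $t$, agent $i$ privately observes $F_i(x_i^t)$ with independent $\sigma$-sub-Gaussian noise.

**Assumption 4 (Communication Model).** The agents write bits on a public board and may share randomness. The board and the shared randomness determine who writes the next bit, and after which round. The cost of an algorithm is the worst-case total number of bits written.

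The board plays the role of the coordinator. Assumption 4 prevents free signalling through the timing of messages. Local computation is unrestricted.

**Notations.** We write $F=\sum_iF_i$ and $\mathcal P=\{x\in\prod_i\mathcal X^i:Ax=b\}$. An optimal solution is $x^\star$, with value $f^\star$. Vector inequalities are elementwise. Implicit constants may depend on $N$, the dimensions, $A$, $b$, the kernels, $\sigma$ and $\eta$. They do not depend on $\varepsilon$, $T$ or the unknown functions. The symbol $\tilde O$ hides logarithmic factors. All proofs are in the appendices.

## 3. Preliminaries

### 3.1. Performance metric

The three metrics of [1] are
$$
\mathcal R_T=\sum_{t=1}^T(f(x^t)-f^\star),\qquad \mathcal V_T=\Big\|\Big[\sum_{t=1}^Tg(x^t)\Big]^+\Big\|,\qquad \mathcal S_T=\Big\|\sum_{t=1}^T(Ax^t-b)\Big\|.
$$
The strong versions of the last two are
$$
\mathcal V_T^+=\sum_{t=1}^T\|[g(x^t)]^+\|_1,\qquad \mathcal S_T^+=\sum_{t=1}^T\|Ax^t-b\|_1 .
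$$
An algorithm is *$\varepsilon$-accurate* if $\mathbb E\mathcal R_T$, $\mathbb E\mathcal V_T^+$ and $\mathbb E\mathcal S_T^+$ are at most $\varepsilon T$ on every instance. It is *$\varepsilon$-accurate on average* if the same holds for $\mathcal R_T$, $\mathcal V_T$ and $\mathcal S_T$. We take $\varepsilon\le1/2$. For upper bounds it suffices to prove $O(\varepsilon)$-accuracy and rescale $\varepsilon$.

### 3.2. Gaussian Process Regression

Let $\gamma_t$ be the maximum of $\frac12\log\det(I+K)$ over the kernels of Assumption 2 and all their Gram matrices $K$ on $t$ points, with repetitions allowed.

**Assumption 5 (Information Gain).** $\gamma_t=\tilde O(t^\beta)$ for some $\beta\in(0,1)$.

For the Matérn-$\nu$ kernel in dimension $d$, one can take $\beta=d/(2\nu+d)$ [18, 19]. The next two lemmas bound the samples needed to learn a function and the bits needed to describe it.

**Lemma 3.1 (Batch).** Let $\mathcal B\subset\mathcal X^i$ have $\varepsilon^{-O(1)}$ points, and let $\Omega(\varepsilon)\le\delta\le1$. Agent $i$ can list $\tilde O(\delta^{-2/(1-\beta)})$ points of $\mathcal B$, without using any observations, with the following property. After evaluating them in any order, it obtains a surrogate $\hat F_i$ whose components lie in the unit balls. With probability at least $1-\varepsilon^2$, each component is within $\delta$ of the true one on $\mathcal B$.

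**Lemma 3.2 (Compression).** Let $\phi$ lie in one of the unit balls, let $\mathcal B$ be a public finite set, and let $0<\delta\le1$. Then $O\big((1+\gamma_{\lceil32/\delta^2\rceil})\log(2|\mathcal B|/\delta)\big)$ bits determine $\phi$ on $\mathcal B$ to within $\delta$.

## 4. Algorithm and Theoretical Guarantees

We first discretize the decisions. Rounding along a known affine subspace can be made unbiased, so it costs only a second-order error.

**Lemma 4.1.** There are public sets $\mathcal Z_i\subset\mathcal X^i$ of size $\varepsilon^{-O(1)}$ such that every instance has a point $x^\circ\in\mathcal P\cap\prod_i\mathcal Z_i$ with $F(x^\circ)\le F(x^\star)+\varepsilon$. If $m=0$ or $l=0$, one can also ensure $|A_i\mathcal Z_i|=O(\varepsilon^{-l/2})$.

Ordinary elimination could discard $x^\circ$ in favour of a slightly infeasible point with a much lower objective. Alg. 1 instead tests increasing thresholds for $f^\star$. It pays for thresholds that are too high by replaying its previous solution. Let $\varepsilon_r=2^{-r}$, and assume $\varepsilon=\varepsilon_J$.

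---

**Algorithm 1.** Threshold elimination.

*Subroutine* $\mathrm{Test}(c,j)$:

1. Set $\mathcal A\leftarrow\mathcal P\cap\prod_i\mathcal Z_i$.
2. For $r=0,\dots,j$:
   - Let $\mathcal A_i$ be the projection of $\mathcal A$ on $\mathcal X^i$. Each agent $i$ in turn runs the batch of Lem. 3.1 on $\mathcal A_i$ with $\delta=\varepsilon_r/(2N)$. Meanwhile, the others keep the joint decision in $\mathcal A$.
   - Each agent quantizes $\hat F_i$ to $\tilde F_i$, with error at most $\varepsilon_r/(2N)$ on $\mathcal A_i$.
   - Set $\mathcal A\leftarrow\{x\in\mathcal P\cap\prod_i\mathcal A_i:\ \tilde f(x)\le c+2\varepsilon_r,\ \tilde g(x)\le2\varepsilon_r\}$. If this set is empty, *fail*.
3. Return a minimizer $\hat x$ of $\tilde f$ on $\mathcal A$, and $L=\tilde f(\hat x)$.

*Main loop:*

1. Set $(\hat x,L)\leftarrow\mathrm{Test}(N,0)$.
2. For $j=1,\dots,J$, run $\mathrm{Test}(L+2^k\varepsilon_j,j)$ for $k=0,1,\dots$ until one succeeds. After each round of these tests, play $\hat x$ once. Then replace $(\hat x,L)$ by the returned pair.
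3. Play $\hat x$ in all remaining rounds.

If a test with $c\ge N$ fails, stop and play a fixed point of $\mathcal P$.

---

**Remark 1 (Communication Scheme).** There are two ways to coordinate a test. The agents can publish their surrogates by Lem. 3.2. Alternatively, each agent keeps $\mathcal A_i$ private and publishes a table giving its best objective for each value of $(A_ix_i,\tilde g_i(x_i))$. Appendix A.3 gives the details.

### 4.1. Bounding regret, strong violation and communication

Recall that $\theta=\min\{m+l/2,2\beta\}$. Assumptions 1–5 are in force from now on.

**Theorem 4.2.** Suppose that $(m,l)\ne(1,1)$ or $\beta\le3/4$. There is $T_0=\tilde O(\varepsilon^{-2/(1-\beta)})$ such that, for every $T\ge T_0$, Alg. 1 is $O(\varepsilon)$-accurate, has $\mathcal S_T^+=0$, and uses $\tilde O(\varepsilon^{-\theta})$ bits. In particular, one can achieve
$$
\mathbb E\mathcal R_T,\ \mathbb E\mathcal V_T^+\le\tilde O\big(T^{(1+\beta)/2}\big)\qquad\text{with}\qquad\tilde O\big(T^{(1-\beta)\theta/2}\big)\ \text{bits}.
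$$

For Matérn kernels, regret of order $T^{(1+\beta)/2}$ is unavoidable already without constraints [20]. For comparison, the conditional bound on $\mathcal V_T^+$ in [1] is $\tilde O(T^{1/2+\beta})$. It requires $l=0$ and $\gamma_T=o(\sqrt T)$, and it uses messages in every round.

### 4.2. One constraint of each type

When both types are present, the rounding behind Lem. 4.1 preserves the black-box constraint only on average. Tabulating both constraints at resolution $\varepsilon$ takes $\varepsilon^{-2}$ entries for $m=l=1$. To do better, we let an agent offer short paths of decisions.

Fix $B>0$, and call an affine map $p:[0,1]\to[-B,B]^2$ a *track*. Its argument represents the use of the affine resource, and its value represents $(f_i,g_i)$. For $z\in\mathbb R^2$ write $\max z=\max\{z_1,z_2\}$, and set
$$D(p,q)=\min_{t\in[0,1]}\max\big(p(t)-q(t)\big).$$
Thus $D(p,q)\le0$ means that $p(t)\le q(t)$ for some $t$.

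**Lemma 4.3 (Coreset).** Let $\eta>0$. Every nonempty compact set $R$ of tracks has a subset $R_0$ of size $O(\varepsilon^{-1-\eta})$ such that
$$\min_{p\in R_0}D(p,q)\le\min_{p\in R}D(p,q)+\varepsilon\qquad\text{for every track }q.$$

This is a coreset in the sense of [21]. Constant tracks already require $\Omega(1/\varepsilon)$ elements, so motion adds nothing to the exponent.

**Theorem 4.4.** Let $m=l=1$ and $\eta>0$. There is $T_1=\tilde O(\varepsilon^{-1-2/(1-\beta)})$ such that, for every $T\ge T_1$, some $\varepsilon$-accurate algorithm has $\mathcal S_T^+=0$ and uses $O(\varepsilon^{-3/2-\eta})$ bits. Each agent sends a single message.

### 4.3. Lower bound and comparison with feasibility on average

**Theorem 4.5.** Let $m+l\ge1$, $\beta\in(0,1)$ and $\eta>0$. There is a two-agent problem class satisfying Assumptions 1–5 on which every $\varepsilon$-accurate algorithm uses $\Omega(\varepsilon^{-\theta+\eta})$ bits as $\varepsilon\to0$. This holds for every $T$, even if each agent knows its own functions exactly.

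The kernel is a Matérn kernel on some of the coordinates plus a kernel of rank one. In the following cases it can be any ordinary Matérn kernel with $\nu>2$ and $\beta=n_i/(2\nu+n_i)$:

1. $l=0$;
2. $(m,l)=(0,1)$ and $n_i\ge2\nu+2$.

The hard instances are strictly feasible with a margin independent of $\varepsilon$, so the slackness assumptions of [1] do not help. For comparison, we record what the classical cutting-plane approach (cf. [8]) gives for the averaged metrics.

**Proposition 4.6.** For all $m$ and $l$, and $T\ge T_1$ with $T_1$ of the order above, $\varepsilon$-accuracy on average is achievable with $O(\log^3(1/\varepsilon))$ bits.

## 5. Examples

We evaluate the bounds for the Matérn-$5/2$ kernel with $15$ local variables. Here $\beta=3/4$, and the target for regret and strong violation is $\tilde O(T^{7/8})$.

| Coupling | $\theta$ | Bits |
|---|---|---|
| One known budget | $1/2$ | $T^{1/16}$ |
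| One black-box constraint | $1$ | $T^{1/8}$ |
| Two or more black-box constraints | $3/2$ | $T^{3/16}$ |

By Thms. 4.2 and 4.5, all three exponents are optimal for this particular kernel. A scheme that sends $\gamma_T$ numbers would use about $T^{3/4}$.

In the regime $\beta\le1/2$ studied in [1], a single black-box constraint already gives $\theta=2\beta$. No protocol then has a better worst-case exponent than publishing the compressed surrogates. For the squared exponential kernel in fixed dimension, every $\beta>0$ is admissible and the cost is subpolynomial.

## 6. Conclusion and Future Work

Per-round feasibility has worst-case communication exponent $\min\{m+l/2,2\beta\}$, whereas feasibility on average has exponent zero. Our bounds treat $N$ as fixed and do not address computation. Two further questions remain. For $m=l=1$ and $\beta>3/4$, we do not know whether the horizon $T_1$ can be shortened to $T_0$. For ordinary Matérn kernels with affine constraints, outside case 2 of Thm. 4.5, the exponent may be smaller than the worst-case value.

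## Appendix A. Proof of Thm. 4.2

### A.1. Auxiliary lemmas

We write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance after $t$ points, with regularizer $\lambda$. For a Gram matrix $K$ and data $y$, the Cholesky factorization of $K+\lambda I$ gives the standard identities
$$\sum_t\log\big(1+\sigma_{t-1}^2(x_t)/\lambda\big)=\log\det(I+K/\lambda),\tag{A.1}$$
$$\sum_t\frac{(y_t-\mu_{t-1}(x_t))^2}{\lambda+\sigma_{t-1}^2(x_t)}=y^\top(K+\lambda I)^{-1}y=\min_\psi\Big\{\|\psi\|^2+\frac1\lambda\sum_t(y_t-\psi(x_t))^2\Big\}.\tag{A.2}$$

*Proof of Lem. 3.1.* Take $\lambda=1$. Choose $n$ points successively, each maximizing over $\mathcal B$ the sum of the $m+1$ posterior variances. Variances decrease and do not depend on the observations. By (A.1), all final variances on $\mathcal B$ are $O(\gamma_n/n)$.

For a design independent of the noise and a function of norm at most $1$, [17, Thm. 1] bounds the error of $\mu_n$ at a fixed $x$ by $(1+\sigma\sqrt{2\log(2/p)})\,\sigma_n(x)$, with probability at least $1-p$. By a union bound, $n=\tilde O(\delta^{-2/(1-\beta)})$ makes all errors on $\mathcal B$ at most $\delta/2$, with probability at least $1-\varepsilon^2$. For each component, choose a function in the unit ball that is within $\delta/2$ of $\mu_n$ on $\mathcal B$. Choose zero if there is none. ∎

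*Proof of Lem. 3.2.* We may assume that the kernel is nonzero. Put
$$\tau=\lceil32/\delta^2\rceil,\qquad n=\min\{\tau,\lceil6\gamma_\tau\rceil\},\qquad r=\lfloor\tau/n\rfloor,\qquad\lambda=1/r.$$
Then $\tau/2\le nr\le\tau$. As long as some $x_t\in\mathcal B$ has $|\phi(x_t)-\mu_{t-1}(x_t)|>\delta$, send $x_t$ and a value $y_t$ within $\delta/10$ of $\phi(x_t)$. It suffices to show that fewer than $n$ points are sent.

Suppose that $n$ points are sent. Repeating each of them $r$ times shows that $\log\det(I+rK)\le2\gamma_\tau$. If $n<\tau$, then by (A.1) at most $2\gamma_\tau/\log2\le n/2$ of them have $\sigma_{t-1}^2(x_t)>\lambda$. If $n=\tau$, none does, because $\lambda=1$. The left side of (A.2) is therefore at least
$$\frac n2\cdot\frac{(0.9\delta)^2}{2\lambda}\ge\frac{0.81\,\delta^2\tau}{8}>3.$$
Taking $\psi=\phi$ bounds the right side by $1+\tau\delta^2/100<2$, a contradiction. ∎

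*Proof of Lem. 4.1.* The functions are uniformly Lipschitz, so the projections of a fine net of $\mathcal P$ give the first claim. For $l=0$ the second claim is trivial.

Let $m=0$. Divide the cube into cells of side $h\asymp\sqrt\varepsilon$, and let $C$ be a cell containing $x^\star$. Write $x^\star$ as a convex combination of the vertices of $\mathcal P\cap C$. The first-order Taylor terms at $x^\star$ cancel in this combination. Hence some vertex $v$ has $f(v)\le f^\star+O(h^2)$, which is at most $f^\star+\varepsilon/2$ for a suitable $h$.

The coordinates of $v$ outside $h\mathbb Z$ correspond to linearly independent columns of $A$. Solve $Av=b$ for them. Since $A$ is rational, every coordinate of $v$ lies in $S+(h/Q)\mathbb Z$, where the finite set $S$ and the integer $Q$ depend only on $(A,b)$. By rationality again, $A_iv_i$ belongs to a public set of $O(h^{-l})$ values. Let $\mathcal Z_i$ be the union, over these values $y$, of fine nets of $\{x_i\in\mathcal X^i:A_ix_i=y\}$. ∎

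### A.2. Bound regret and strong violation

Since $|L|\le N+1$, each stage $j$ runs $O(J)$ tests. There are thus $O(J^3)$ batches, of total length $\tilde O(\varepsilon^{-2/(1-\beta)})$. With probability $1-O(\varepsilon)$ all of them are accurate. The complementary event contributes $O(\varepsilon T)$ to the expectations. We may therefore assume that, at each level $r$, every component of $\tilde F-F$ is at most $\varepsilon_r$ in absolute value on $\prod_i\mathcal A_i$.

Then $\mathrm{Test}(c,j)$ has three properties.

(a) Every decision played at level $r\ge1$ has $f\le c+6\varepsilon_r$ and $g\le6\varepsilon_r$. Indeed, it passed the elimination at level $r-1$.

(b) If $c\ge f^\star$, then $x^\circ$ is never eliminated. Failure thus implies $c<f^\star$, and no test with $c\ge N$ fails.

(c) A returned pair satisfies $L\le f^\star+2\varepsilon_j$, $f(\hat x)\le L+\varepsilon_j$ and $g(\hat x)\le3\varepsilon_j$. For the first inequality, use $L\le\tilde f(x^\circ)$ if $c\ge f^\star$, and $L\le c+2\varepsilon_j$ otherwise.

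Consider stage $j\ge1$, with $(\hat x,L)$ from stage $j-1$ and thresholds $c_k=L+2^k\varepsilon_j$. We claim that
$$L+c_k\le2f^\star+9\varepsilon_j.$$
For $k=0$ this follows from $L\le f^\star+4\varepsilon_j$. For $k\ge1$ the previous test failed, so $L+c_k=2c_{k-1}<2f^\star$.

A round at level $r\ge1$ and its accompanying round at $\hat x$ therefore have total regret at most
$$(c_k+6\varepsilon_r)+(L+2\varepsilon_j)-2f^\star\le17\varepsilon_r.$$
By (a) and (c), their strong violation is $O(\varepsilon_r)$. At level $0$, both quantities are $O(1)=O(\varepsilon_0)$. A batch at level $r$ thus contributes $\tilde O(\varepsilon_r^{1-2/(1-\beta)})$. All batches together contribute $\tilde O(\varepsilon^{1-2/(1-\beta)})$, which is at most $\varepsilon T$ for $T\ge T_0$. By (c), each remaining round contributes $O(\varepsilon)$. Every decision lies in $\mathcal P$, so $\mathcal S_T^+=0$.

### A.3. Bound communication

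*Compressed surrogates.* Let $\tilde F_i$ be the approximation of $\hat F_i$ on $\mathcal Z_i$ from Lem. 3.2. Publishing it takes $\tilde O(\varepsilon^{-2\beta})$ bits. All active sets and sampling schedules are then public.

*Tables, for $m=0$ or $l=0$.* Obtain $\tilde F_i$ by rounding $\hat F_i$ to multiples of $\varepsilon_r/(2N)$. Call $(A_ix_i,\tilde g_i(x_i))$ the *type* of $x_i\in\mathcal A_i$. By Lem. 4.1 there are $O(\varepsilon^{-m-l/2})$ types. For each type that occurs, agent $i$ publishes a point of that type with the least $\tilde f_i$, together with its value $\tilde F_i$.

The *completion* of a type is a choice of one table entry from each other agent. It minimizes their total $\tilde f$, subject to $Ax=b$ and $\tilde g(x)\le2\varepsilon_r$. Replacing a point by the table entry of its type preserves both constraints and does not increase $\tilde f$. Consequently, $x_i$ is in the projection of the updated set $\mathcal A$ exactly when its type has a completion that extends $x_i$ to a point of $\mathcal A$. Agent $i$ can check this privately. The tables also determine whether $\mathcal A$ is empty, and a minimizer of $\tilde f$ on it.

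Before its next batch, agent $i$ announces how many of its listed points have each type. It evaluates them in order of type, while the others play the completions. At level $0$ the schedule is public. Tables and counts take $\tilde O(\varepsilon^{-m-l/2})$ bits per batch.

If $m=0$ or $l=0$, use the cheaper scheme. In all other cases covered by the theorem, $m+l/2\ge2\beta$, so the first scheme attains $\theta$. The last claim follows by taking $\varepsilon=\tilde O(T^{-(1-\beta)/2})$ with $T_0\le T$. ∎

## Appendix B. Proof of Thm. 4.4

### B.1. Proof of Lem. 4.3

We regard tracks as lines in space. The proof excludes a weaving pattern, in the spirit of [22], and then uses Minty's parametrization of monotone sets [24]. We also need the Marcus–Tardos theorem [23]: a $K\times K$ zero-one matrix that avoids a fixed permutation pattern has at most $c_0K$ ones, where $c_0$ depends only on the pattern.

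Start from $R_0=\emptyset$. While some $q$ violates the conclusion, add a minimizer $p\in R$ of $D(\cdot,q)$, and translate $q$ by $D(p,q)(1,1)$. This produces uniformly bounded pairs $(p_j,q_j)$ with
$$D(p_j,q_j)=0,\qquad D(p_j,q_k)\ge0\ \text{ for all }j,k,\qquad D(p_j,q_k)>\varepsilon\ \text{ for }j<k.\tag{B.1}$$
We bound the length of any such sequence.

Put $u(z)=(z_1-z_2)/2$ and $v(z)=(z_1+z_2)/2$, so that $\max z=v(z)+|u(z)|$. The *shadow* of $p$ is the graph of $u(p(t))$ in the $(t,u)$-plane, and its *height* is $v(p(t))$. By (B.1):

(∗) Where the shadows of $p_j$ and $q_k$ meet, the height of $p_j$ is at least that of $q_k$. It is larger by more than $\varepsilon$ if $j<k$.

**Step 1: reduction to interior contacts.** Suppose that two indices $j<k$ both satisfy $\max(p(0)-q(0))\le\varepsilon/4$ for their own pair. Subadditivity of $\max$ and (B.1) give
$$\max(p_j(0)-p_k(0))>3\varepsilon/4,\qquad\max(p_k(0)-p_j(0))\ge-\varepsilon/4.$$
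Adding them yields $|u(p_j(0))-u(p_k(0))|>\varepsilon/4$. So there are $O(1/\varepsilon)$ such indices. Discard them, and do the same at $t=1$.

For a remaining index, $\max(p_j-q_j)$ has minimum zero and exceeds $\varepsilon/4$ at both endpoints. The minimum is therefore attained at its only kink $t_j$, where $p_j(t_j)=q_j(t_j)$. Write $u(p_j-q_j)=\omega_j(t-t_j)$. Nonnegativity gives
$$|v(p_j-q_j)|\le|\omega_j|\,|t-t_j|,\tag{B.2}$$
and so $|\omega_j|\min\{t_j,1-t_j\}>\varepsilon/8$. In particular, $t_j$ is at distance $\Omega(\varepsilon)$ from both endpoints.

Let $\kappa\in(0,1/2)$ be a constant, to be fixed in Step 2. Cover the possible $t_j$ by $O(\log(1/\varepsilon))$ intervals $[t_0-\kappa\rho,t_0+\kappa\rho]$ with $\rho=\min\{t_0,1-t_0\}$. For each interval, rescale $[t_0-\rho,t_0+\rho]$ to $[-1,1]$. Split the indices further by the sign and the dyadic size of the rescaled $\omega_j$. We obtain $O(\log^2(1/\varepsilon))$ classes, in each of which
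$$|t_j|\le\kappa,\qquad\omega\le|\omega_j|\le2\omega,\qquad\Omega(\varepsilon)\le\omega\le O(1).$$
Fix one class. Statements (B.1), (B.2) and (∗) remain valid on $[-1,1]$.

**Step 2: the shadows form few clusters.** Choose an integer $K\ge2$ with $\log_K(4c_0)\le\eta/2$, where $c_0$ belongs to the pattern $2143$. Write the shadow of $p_j$ as $u=a_j+\alpha_jt$, and represent it by the point $(2Ka_j,\alpha_j)$.

*Claim.* There are $\kappa$ and $\Lambda$, depending only on $K$, with the following property. No square of side $w\ge\Lambda\omega$ contains four representing points that differ pairwise by at least $w/K$ in both coordinates and, after relabelling, satisfy
$$a_1<a_2<a_3<a_4,\qquad\alpha_2<\alpha_1<\alpha_4<\alpha_3.$$

If the claim fails, there is a sequence of such quadruples with $\kappa\to0$ and $\omega/w\to0$. Replace $u$ by $(u-a_1-\alpha_1t)/w$. Along a subsequence, the shadows of $p_j$ and $q_j$ converge to a common line $\ell_j$. The lines $\ell_j$ and $\ell_k$ cross at a time $t_{jk}$ with $1/(2K^2)\le|t_{jk}|\le1/2$. The times $t_{12}$ and $t_{34}$ are positive, and the other four are negative. Eventually, then, all crossings lie in $[-1,1]$, and (∗) applies to them.

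Subtract from all eight heights one affine function of $(t,u)$, evaluated along the respective shadows. This changes no height difference at a crossing. Choose the function so that the height of $p_1$ becomes zero and that of $p_2$ becomes constant. By the strict part of (∗), the heights are not all zero. Scale them so that their largest coefficient has absolute value $1$, and pass to a convergent subsequence.

Let $P_j$ and $Q_j$ be the limiting heights of $p_j$ and $q_j$. They are affine and not all zero. Since $t_j\to0$, we have $P_j(t)-Q_j(t)=s_jt$ for some $s_j$. Moreover, $P_j(t_{jk})\ge Q_k(t_{jk})$ for $j\ne k$. Adding the inequalities for $(j,k)$ and $(k,j)$ gives $(s_j+s_k)t_{jk}\ge0$. That is,
$$s_1+s_2,\ s_3+s_4\ \ge\ 0\ \ge\ s_1+s_3,\ s_2+s_4,\ s_1+s_4,\ s_2+s_3.$$
Hence $\sum_js_j=0$, all six sums vanish, and every $s_j$ is zero. It follows that $P_j=Q_j$ and $P_j(t_{jk})=P_k(t_{jk})$.

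Now $P_1=0$, and the constant $P_2$ vanishes at $t_{12}$, so $P_2=0$. For $k=3,4$, the function $P_k$ vanishes at $t_{1k}$ and $t_{2k}$. These times are distinct: otherwise $\ell_1,\ell_2,\ell_k$ would be concurrent, although $t_{12}>0>t_{1k}$. All heights thus vanish. This contradiction proves the claim.

Divide a square of side at least $\Lambda\omega$ into $K\times K$ cells. Within each of the four parity classes of cells, the occupied cells avoid the pattern $2143$, by the claim. At most $4c_0K$ cells are therefore occupied. Start from a square of side $O(1)$, and iterate until the side is below $\Lambda\omega$. This covers all representing points by $O(\omega^{-1-\eta/2})$ squares of side $O(\omega)$.

**Step 3: each cluster has $O(\omega/\varepsilon)$ members.** Within one such square, all shadows are $O(\omega)$-close on $[-1,1]$. By (B.1), $v(p_j)-v(q_k)\ge-O(\omega)$ there. Together with (B.2), this shows that all heights are $O(\omega)$-close. Subtract one of them, as a function of $t$, from all of them. Every height then has slope $O(\omega)$.

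For a small constant $\zeta$, split the cluster into $O(1)$ groups. Within a group, $a_j$, $\alpha_j$ and $\omega_j$ vary by at most $\zeta\omega$, and $t_j$ varies by at most $\zeta$. Fix a group and call one of its members $1$. Let $z_j$ be the point where the shadows of $p_j$ and $q_j$ meet. Use affine coordinates with origin $z_1$ and basis $(1,\alpha_1)$, $(1,\alpha_1-\omega_1)$.

In these coordinates, $z_j=(X_j,Y_j)=O(\zeta)$. The shadows of $p_j$ and $q_j$ have directions $(1,0)+O(\zeta)$ and $(0,1)+O(\zeta)$. So the shadows of $p_j$ and $q_k$ meet at
$$z_{jk}=(X_k,Y_j)+O(\zeta\|z_j-z_k\|),$$
at a time in $[-1,1]$. Put $W_j=(-X_j,Y_j)$. For small $\zeta$,
$$\|z_{jk}-z_{kj}-(W_j-W_k)\|\le\|W_j-W_k\|.\tag{B.3}$$

Let $\Pi_j$ be the affine function that agrees with the heights of $p_j$ and $q_j$ along their shadows. Its gradient is $\omega G_j$, with $\|G_j\|=O(1)$. For $j\ne k$, applying (∗) at $z_{jk}$ and $z_{kj}$ gives
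$$\omega\,(G_j-G_k)\cdot(z_{jk}-z_{kj})=(\Pi_j-\Pi_k)(z_{jk})+(\Pi_k-\Pi_j)(z_{kj})>\varepsilon.$$
Write $G=G_j-G_k$ and $W=W_j-W_k$. By (B.3),
$$\|G+W\|^2\ge2\big(G\cdot W+\|G\|\|W\|\big)>2\varepsilon/\omega.$$
The points $G_j+W_j$ lie in a bounded planar region and are $\sqrt{\varepsilon/\omega}$-separated. There are thus $O(\omega/\varepsilon)$ of them.

Each class has $O(\omega^{-\eta/2}/\varepsilon)=O(\varepsilon^{-1-\eta/2})$ members. Summing over the classes proves the lemma. ∎

### B.2. From coresets to messages

Let $h=\sqrt\varepsilon$, and let the $\hat F_i$ be any surrogates with components in the unit balls.

**Lemma B.1.** From $\hat F_i$ alone, agent $i$ can construct $\mathcal M_i\subset\mathcal X^i$ of size $O(\varepsilon^{-3/2-\eta})$ with the following property. For every $x\in\mathcal P$ there is $x'\in\mathcal P$ such that
$$\operatorname{dist}(x_i',\mathcal M_i)=O(h),\qquad\|x_j'-x_j\|=O(h)\ \ (j\ne i),\qquad\hat F(x')\le\hat F(x)+O(\varepsilon).$$

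*Proof.* Let $(a_k)$ be the single row of $A$. Call coordinate $k$ *free* if $a_k\ne0$ and its value lies in $[h/|a_k|,\,1-h/|a_k|]$. The set $\mathcal M_i$ has one part for each of two cases.

**Case 1:** agent $i$ has no free coordinate, or the other agents have none. Then $A_ix_i$ lies within $O(h)$ of a fixed finite set. Cover this neighbourhood by $O(h/\varepsilon)$ closed intervals of length $\varepsilon$, and cover the range of $\hat g_i$ by $O(1/\varepsilon)$ such intervals. For each pair of intervals, include a minimizer of $\hat f_i$ among the decisions whose $A_ix_i$ and $\hat g_i(x_i)$ lie in them. This gives $O(\varepsilon^{-3/2})$ points.

Replacing $x_i$ by its representative increases $\hat F$ by at most $\varepsilon$ and leaves $|Ax-b|\le\varepsilon$. By Hoffman's bound [25], the distance to a nonempty polyhedron is at most a constant times the constraint residual. A further move of length $O(\varepsilon)$ therefore reaches $\mathcal P$.

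**Case 2:** agent $i$ and some other agent both have a free coordinate. Cover $A_i\mathcal X^i$ by $O(1/h)$ intervals $I=[y_0,y_0+h]$. For each decision $x_i$ with $A_ix_i\in I$ and each of its free coordinates $k$, define
$$\xi(t)=x_i+\frac{y_0+th-A_ix_i}{a_k}\,\mathbf e_k,\qquad t\in[0,1].$$
This path stays in $\mathcal X^i$ and has $A_i\xi(t)=y_0+th$. Let $p$ be the track interpolating $\hat F_i\circ\xi$ at $t=0,1$. The interpolation error is $O(\varepsilon)$. For each $I$, these tracks form a compact set. Apply Lem. 4.3 to it, and include in $\mathcal M_i$ the starting point of one path for each selected track. This gives $O(\varepsilon^{-3/2-\eta})$ points.

Given $x$, take its interval, path and track $p$. Move a free coordinate of another agent to obtain a path $\xi_{-i}(t)$ of the other agents' decisions, along which they contribute $b-y_0-th$ to $Ax$. Let $q$ be the track interpolating $\hat F(x)-\sum_{j\ne i}\hat F_j(\xi_j(t))$. The joint path passes through $x$, so $D(p,q)\le O(\varepsilon)$. Some selected track $p'$, with path $\xi'$, therefore has $p'(t)\le q(t)+O(\varepsilon)$ for some $t$. Take $x'=(\xi'(t),\xi_{-i}(t))$. ∎

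### B.3. Main proof of Thm. 4.4

The agents run Lem. 3.1 in turn, with $\delta=\varepsilon$, on the projections of a public $\varepsilon$-net of $\mathcal P$. The schedule is public and stays in $\mathcal P$. It takes at most $\varepsilon T$ rounds for $T\ge T_1$. With probability $1-O(\varepsilon^2)$, Lipschitz continuity gives $\hat F=F+O(\varepsilon)$ on $\mathcal P$.

Agent $i$ then sends each point of $\mathcal M_i$, with the values and gradients of $\hat F_i$ there, to precision $\varepsilon$. This takes $O(\log(1/\varepsilon))$ bits per point, a factor that is absorbed by adjusting $\eta$. Each point provides an affine model with error $O(\varepsilon)$ within distance $C_1h$, for any fixed $C_1$.

Apply Lem. B.1 to $x^\star$ for $i=1,\dots,N$ in succession. For a suitable $C_1$, this gives $x\in\mathcal P$ with $\operatorname{dist}(x_i,\mathcal M_i)\le C_1h/2$ for all $i$, and with $\hat F(x)\le F(x^\star)+O(\varepsilon)$.

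The agents now solve a public problem. They range over one model per agent and over the $x\in\mathcal P$ within distance $C_1h$ of the model centres. They minimize the modelled objective, subject to the modelled constraint being at most $C_2\varepsilon$. For a large constant $C_2$, the point just constructed is admissible. The solution hence has $f\le f^\star+O(\varepsilon)$ and $g\le O(\varepsilon)$. The agents play it in all remaining rounds. ∎

## Appendix C. Proof of Thm. 4.5

We reduce from set disjointness. Deciding whether two privately held subsets of an $n$-element set intersect takes $\Omega(n)$ bits, even with shared randomness and error probability $1/3$ [27]. To embed this problem, we need smooth maps that take well-separated values on many small cubes. We build them in the manner of Whitney's example [26].

### C.1. The kernel

Let $k_\nu$ be a Matérn kernel on $[0,1]^d$ with $\nu>2$ and $d/(2\nu+d)=\beta$. Put $s=\nu+d/2$, so that $d/s=2\beta$. Its RKHS consists of the restrictions of functions in $H^s(\mathbb R^d)$, with an equivalent norm [28]. If $l\ge1$, take $d$ large enough that $s\ge4$.

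Fix a large integer $K$, and start from $Q_0=[1/4,3/4]^d$. To form the children of a cube, cut it into $K^d$ equal cubes and shrink each by a factor $2$ about its centre. There are $K^{dj}$ cubes at level $j$.

Let $\chi_Q$ be a translate and dilate of a fixed smooth function with values in $[0,1]$. It equals $1$ on $Q$ and is supported in the interior of the doubled cube. At each level $j\ge1$, these supports are disjoint and lie inside the parent cubes. A combination of level-$j$ cutoffs with bounded coefficients has $r$-th derivatives of size $O((2K)^{jr})$. By interpolation between integer orders, its $H^s$ norm is $O((2K)^{js})$.

Set
$$M=\lceil K^{d/(2m+l)}\rceil,\qquad\rho=\min\{1/(2M),\ (4K)^{-s/2}\}.$$
Give the children of each cube distinct labels $(a_Q,a_Q')\in\{0,\dots,M^2-1\}^m\times\{0,\dots,M-1\}^l$. Define
$$U=\sum_{j\ge1}\rho^{2j}\sum_{Q\text{ at level }j}a_Q\chi_Q,\qquad V=\sum_{j\ge1}\rho^{j}\sum_{Q\text{ at level }j}a_Q'\chi_Q.$$
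The first series converges in $H^s$. For $l\ge1$, the second converges in $C^2$ and takes values in $[0,1/2]^l$.

If $w$ and $w'$ lie in different cubes at level $J$, then
$$\|U(w)-U(w')\|_1\ge\rho^{2J}/2\qquad\text{or}\qquad\|V(w)-V(w')\|\ge\rho^J/2.\tag{C.1}$$
To see this, consider the first level at which their ancestors differ, and a coordinate in which the two labels differ. Earlier levels contribute equally to both points. Later levels cancel at most half of the difference, because $(M^2-1)\rho^2/(1-\rho^2)$ and $(M-1)\rho/(1-\rho)$ are both at most $1/2$.

Each agent's decision is $x_i=(y_i,w_i)\in[0,1]^l\times[0,1]^d$. Put $\varphi(y,w)=\|y-V(w)\|^2$ and
$$k(x,x')=\frac{k_\nu(w,w')+\varphi(x)\varphi(x')}{1+l^2}.$$
This kernel is normalized, and its unit ball is bounded in $C^2$. The rank-one term adds $O(\log t)$ to the information gain. For $l=0$, the kernel equals $k_\nu$.

### C.2. The reduction

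Let $S_1$ and $S_2$ be sets of level-$J$ cubes, and put $\Delta=\rho^{2J}/12$. For each level-$J$ cube $Q$, let $\psi_Q$ be the cutoff of one of its children, so that $\psi_Q$ is supported in $Q$. Let $\chi\ge0$ be a fixed smooth function that vanishes on $Q_0$ and equals $1$ on a ball inside $[0,1]^d\setminus Q_0$. Impose the affine constraints $y_1=y_2$, and set
$$g_1=U(w_1)-\chi(w_1)\mathbf 1,\qquad g_2=-U(w_2),\qquad f_i=-\mathbf 1^\top g_i+\varphi(x_i)-\Delta\sum_{Q\in S_i}\psi_Q(w_i).$$
When both $w_i$ lie in the ball, $g=-\mathbf 1$, which gives strict feasibility.

Since $\Delta(2K)^{(J+1)s}=O(1)$, all RKHS norms are bounded independently of $J$, $S_1$ and $S_2$. Multiplying the functions by a fixed constant puts them in the unit ball. This changes accuracies only by a constant factor, so we omit it from the notation.

Consider
$$\begin{aligned}\Phi(x)&:=f(x)+2\|[g(x)]^+\|_1+\|y_1-y_2\|_1\\&=\|g(x)\|_1+\varphi(x_1)+\varphi(x_2)+\|y_1-y_2\|_1-\Delta\sum_{i=1}^2\sum_{Q\in S_i}\psi_Q(w_i).\end{aligned}$$
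Always $\Phi\ge-2\Delta$. Suppose that $\Phi(x)<-\Delta$. Then each $w_i$ lies in some $Q_i\in S_i$, and $g(x)=U(w_1)-U(w_2)$. Since $\|y_1-y_2\|_1\ge\|y_1-y_2\|^2$, we also have
$$\varphi(x_1)+\varphi(x_2)+\|y_1-y_2\|_1\ge\tfrac13\|V(w_1)-V(w_2)\|^2.$$
If $Q_1\ne Q_2$, then by (C.1) the nonnegative terms of $\Phi$ sum to at least $\Delta$, a contradiction. So $\Phi(x)<-\Delta$ implies that both agents have chosen the same cube of $S_1\cap S_2$.

Now suppose that $Q\in S_1\cap S_2$. Take $w_1=w_2=w$ with $\psi_Q(w)=1$, and $y_1=y_2=V(w)$. This point is feasible, so $f^\star\le-2\Delta$. For an $\varepsilon$-accurate algorithm and a uniformly random round $t$, it follows that
$$\mathbb E[\Phi(x^t)+2\Delta]\le C\varepsilon.$$
Let $J$ be the largest integer with $\Delta\ge3C\varepsilon$. Markov's inequality gives $\Phi(x^t)<-\Delta$ with probability at least $2/3$.

Two players holding $S_1$ and $S_2$ can simulate the two agents. They pick $t$ using shared randomness. Each announces which cube of its set contains $w_i^t$, if any, at a cost of $O(J)$ bits. They report an intersection exactly when the announced cubes agree. This solves disjointness on $K^{dJ}$ elements. The algorithm must therefore use
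$$\Omega(K^{dJ})=\Omega\big(\varepsilon^{-d\log K/\log\rho^{-2}}\big)$$
bits. As $K\to\infty$, the exponent tends to $\min\{m+l/2,d/s\}=\theta$. This proves the general statement and case 1.

For case 2, use the Matérn kernel on all $d+1$ coordinates. Take $s=\nu+(d+1)/2$ and $\rho=\min\{1/(2M),(4K)^{-s}\}$. Then $V$ lies in the algebra $H^s(\mathbb R^d)$, so the $f_i$ are bounded in $H^s([0,1]^{d+1})$ and no rank-one term is needed. The same reduction gives the limiting exponent $\min\{1/2,d/(2s)\}$. It equals $1/2=\theta$ when $d+1\ge2\nu+2$. Replacing $y_2$ by $1-y_2$ turns the constraint into the budget $y_1+y_2=1$. ∎

## Appendix D. Proof of Prop. 4.6

Each agent runs Lem. 3.1 with $\delta=\varepsilon$ on an $\varepsilon$-net of its own cube. This needs no communication. We may assume that all surrogates have uniform error $O(\varepsilon)$.

For a threshold $c\in[-N-1,N]$, put $z(x)=(\hat f(x)-c,\ \hat g(x),\ Ax-b,\ b-Ax)$. Let $E_1$ be the probability simplex of matching dimension. At step $k$, let $\lambda_k$ be the centroid of $E_k$. The minimization of $\lambda_k\cdot z(x)$ separates over the agents. They solve it and publish their rounded contributions, using $O(\log(1/\varepsilon))$ bits. Let $z^k$ be the resulting vector.

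If $c\ge f^\star$, comparison with $x^\star$ gives $\lambda_k\cdot z^k\le C\varepsilon$ for a known constant $C$. Reject $c$ if this inequality fails. Otherwise put
$$E_{k+1}=\{\lambda\in E_k:\lambda\cdot z^k>C\varepsilon\}.$$
By Grünbaum's theorem [29], a half-space that omits the centroid contains at most a fraction $1-1/\mathrm e$ of the volume. Accept $c$ after $O(\log(1/\varepsilon))$ steps, or as soon as the set is empty.

At that point, no $\lambda\in E_1$ has $\min_k\lambda\cdot z^k>(C+1)\varepsilon$. Otherwise a neighbourhood of $\lambda$ of volume $\varepsilon^{O(1)}$ would have survived. By the minimax theorem, some convex combination of the $z^k$ is at most $(C+1)\varepsilon$ in every coordinate.

Rejected thresholds are below $f^\star$, and $c=N$ is accepted. Hence $O(\log(1/\varepsilon))$ bisection steps find an accepted $c\le f^\star+\varepsilon$. The agents play the corresponding responses in the proportions of the convex combination. Then $\mathcal R_T$, $\mathcal V_T$ and $\mathcal S_T$ are at most $O(\varepsilon T)$, and the total cost is $O(\log^3(1/\varepsilon))$ bits. ∎
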